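# How Long a Window Does Frank-Wolfe Averaging with Predetermined Weights Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Averaging past outputs of the linear minimization oracle (LMO) is a cheap way to damp the zig-zagging of the Frank-Wolfe method. Chen and Sun (2023) argued that a finite averaging window improves only the constant in the $1/k$ rate, and proposed an infinite window to approach $k^{-3/2}$. We determine what a window of given length can achieve when step sizes and weights are predetermined. We consider smooth, strongly convex problems over polytopes with strict complementarity. The error is the duality gap, or the distance to the solution, of the last iterate, in the worst case over LMO ties and uniformly in the dimension.

For $\phi(k)\ge(1+\alpha)\log k$ with $\alpha>0$, under mild monotonicity conditions, one method with windows $W_k$ can have error $O(e^{-\phi(k)})$ on all such problems if and only if $W_k\ne O(\phi(k))$ and $\phi(k)=o(\sqrt k)$. Thus logarithmic windows give no fixed exponent above 1, longer windows give every exponent, and no window gives $e^{-a\sqrt k}$ for a fixed $a>0$. For the step size $c/(c+k)$ and $W$ fixed weights, with the weights and a start-up phase tuned to the conditioning, the best constant in the $1/k$ rate is $e^{-\Theta(\sqrt W)}$.

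## 1 INTRODUCTION

The Frank-Wolfe method (Frank and Wolfe, 1956) minimizes a smooth convex function over a compact convex set without projecting onto it. Dunn and Harshbarger (1978) showed that its step sizes can be fixed in advance, and this form is widely used for sparse problems (Jaggi, 2013). Given the problem

$$\underset{x\in\mathcal D}{\text{minimize}}\quad f(x),\tag{1}$$

the method asks the LMO for an *atom* $s_k$ minimizing $\nabla f(x_k)^Ts$ over $\mathcal D$. It then moves a fraction $\gamma_k$ of the way from $x_k$ to $s_k$.

**Averaging the atoms.** When $\mathcal D$ is a polytope and the solution $x^*$ is not a vertex, the vertices returned by the LMO stay far from $x^*$. The iterates then oscillate on the scale $\gamma_k$. Chen and Sun (2023) interpret this as discretization error, and reduce it by stepping toward an average of atoms. We study the general form of their idea:

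$$\begin{aligned}
s_k&\in\underset{s\in\mathcal D}{\operatorname{argmin}}\ \nabla f(x_k)^Ts,\\
\bar s_k&=\sum_{j=0}^{W_k-1}w_{k,j}\,s_{k-j},\\
x_{k+1}&=x_k+\gamma_k(\bar s_k-x_k).
\end{aligned}\tag{WinFW}$$

Here $1\le W_k\le k+1$ is the *window*, the weights $w_{k,j}\ge0$ sum to one, and $\gamma_k\in[0,1]$. A *method* is a choice of all these numbers, made before the problem is seen.

Vanilla Frank-Wolfe has $W_k=1$. The averaged method (AvgFW) of Chen and Sun has $W_k=k+1$, and they state a local objective rate of up to $O(k^{-3/2})$ for it. From a lower bound for Runge-Kutta schemes, they conclude that finite windows change only constants, and they suggest that a better order needs an infinite window. We ask how long the window must be, how fast an unlimited window can be, and how much a finite one can gain.

**Contributions.** We answer these questions for smooth, strongly convex problems over polytopes with strict complementarity. Errors refer to the last iterate and are worst-case over starting points and LMO ties. Constants may depend on a condition parameter $\kappa$, but not otherwise on the dimension.

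- We characterize the rates that one method can attain for every $\kappa$ (Theorem 3.3). Under mild monotonicity conditions, a rate $e^{-\phi(k)}\le k^{-1-\alpha}$ with $\alpha>0$ is attainable exactly when $W_k\ne O(\phi(k))$ and $\phi(k)=o(\sqrt k)$. The attaining method stores one extra vector and uses non-monotone step sizes.
- We show that fast convergence on a planar quadratic forces slow convergence elsewhere, whatever the window (Theorem 3.4). For example, a method that converges linearly on that quadratic is at best polynomial for some $\kappa$.
- For $\gamma_k=c/(c+k)$ and $W$ fixed weights, we show that the optimal error constant is $e^{-\Theta(\sqrt W)}$ for each $\kappa\ge5$ (Corollary 4.3). Here the weights and a finite start-up phase may depend on $\kappa$.

### 1.1 Related works

**Predetermined step sizes.** In our setting, vanilla Frank-Wolfe with suitable steps $c/(c+k)$ has objective error $O(1/k^2)$, and hence distance $O(1/k)$ (Bach, 2021; Wirth, Kerdreux and Pokutta, 2023). We know of no faster guarantee in the literature for any instance of (WinFW) on this class. Harks (2026) uses a planar quadratic to prove last-iterate lower bounds for step-size schedules without averaging. Our lower bounds allow arbitrary averaging weights.

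**Averaged and corrective Frank-Wolfe.** Fukushima (1984) used a moving average of atoms together with line search. (AvgFW) first appeared in Chen and Sun (2022). Linear rates are known for methods with away steps or face-restricted oracles (Guélat and Marcotte, 1986; Lacoste-Julien and Jaggi, 2015; Garber, 2026). Those methods are not of the form (WinFW).

**Noise shaping.** Our constructions borrow from coarse quantization. The blocks of Section 3 are a Frank-Wolfe analogue of beta encoding (Daubechies et al., 2006; Chou and Güntürk, 2016). Section 4 follows the design principle of Güntürk (2003), which is to keep the $\ell_1$ norm of a feedback filter under control. Krahmer, Saab and Ward (2012) obtain root-exponential accuracy for quantized frame expansions. In those works the encoder knows the value to be encoded. Here $x^*$ is unknown, and every LMO query must itself be an accurate iterate.

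**Other ingredients.** Geometrically decreasing steps are classical in subgradient methods (Goffin, 1977). Lemma A.2 is a perturbed form of the scaling arguments of Guélat and Marcotte (1986) and Wirth, Kerdreux and Pokutta (2023). The lower bounds use the sparsity argument of Jaggi (2013) and an inequality of Borwein, Erdélyi and Kós (1999). They also use the idea that parallel queries help little in high dimension (Nemirovski, 1994).

## 2 THE PRICE OF A SMALL DISCRETIZATION ERROR

### 2.1 Problems and rates

Unmarked norms are Euclidean, and $f^*=f(x^*)$. Let $F=\operatorname{argmin}_{s\in\mathcal D}\nabla f(x^*)^Ts$ be the optimal face. For $\kappa\ge1$, the class $\mathcal P_\kappa$ consists of the problems (1), in any dimension, with the following properties.

- $\mathcal D$ is a polytope of diameter at most 1.
- On $\mathcal D$, the function $f$ is 1-strongly convex, $\nabla f$ is $\kappa$-Lipschitz, and $\|\nabla f\|\le\kappa$.
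- $F$ contains every point of its affine hull within distance $1/\kappa$ of $x^*$.
- Every vertex $v\notin F$ satisfies $\nabla f(x^*)^T(v-x^*)\ge1/\kappa$.

Strict complementarity means that $x^*$ lies in the relative interior of $F$. This includes interior solutions, for which $F=\mathcal D$. Every smooth, strongly convex problem over a polytope with strict complementarity lies in some $\mathcal P_\kappa$ after rescaling $x$ and $f$, and (WinFW) is invariant under such rescaling.

For a given method, define

$$E_k(\kappa)=\sup\|x_k-x^*\|,$$

where the supremum is over problems in $\mathcal P_\kappa$, starting points $x_0\in\mathcal D$, and all valid LMO outputs. The method **attains the rate** $\epsilon_k$ if $E_k(\kappa)=O(\epsilon_k)$ for every $\kappa$.

We state results for the distance. Theorems 3.3 and 3.4 and Corollary 4.3 hold equally for the duality gap $\max_{s\in\mathcal D}\nabla f(x_k)^T(x_k-s)$ and for $\sqrt{f(x_k)-f^*}$. See Appendix A.2.

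### 2.2 A small example

Unrolling (WinFW) gives

$$x_k=\Big(1-\sum_{i<k}A_{k,i}\Big)x_0+\sum_{i<k}A_{k,i}s_i,$$

a convex combination whose coefficients depend only on the method. Let $S_{k,m}=\sum_{i=k-m}^{k-1}A_{k,i}$ be the weight of the $m$ newest atoms.

For $0<\theta\le1$, minimize $\frac12\|x\|^2$ over the pentagon

$$\mathcal D_\theta=\operatorname{conv}\{(\pm1,0),\ (\pm1,1),\ (0,-\theta)\},$$

starting from $x_0=(1,0)$. The solution is the interior point $0$. Let $\mathcal E_k(\theta)$ be the supremum of $\|x_k\|$ over valid LMO outputs. The set $\mathcal D_\theta/3$ has diameter less than 1 and contains the disc of radius $\theta/5$ about $0$. Therefore

$$\mathcal E_k(\theta)\le3E_k(5/\theta).\tag{2}$$

Call the second coordinate the *height*. While all atoms have height 0, the iterate has the form $(u,0)$. Both $(-\operatorname{sign}u,0)$ and $(-\operatorname{sign}u,1)$ are then valid atoms, with either sign if $u=0$. So for every $i$ there is a run in which $s_0,\dots,s_{i-1}$ have height 0 and $s_i$ has height 1. We say that this run is *kicked at time $i$*.

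**Proposition 2.1 (Delay).** *For every method, every $0<\theta\le1$ and all $0\le m\le k$,*

$$S_{k,m}\le\theta^{-1}e^{\theta m}\,\mathcal E_k(\theta).$$

*Proof.* For $m\ge1$, kick the run at time $k-m$. Later atoms have height at least $-\theta$, so $x_k$ has height at least $A_{k,k-m}-\theta S_{k,m-1}$. Hence

$$S_{k,m}\le(1+\theta)S_{k,m-1}+\mathcal E_k(\theta).$$

Iterating from $S_{k,0}=0$ gives the claim. ∎

A method with accuracy $\epsilon$ on the pentagon must therefore wait about $\theta^{-1}\log(1/\epsilon)$ steps before an atom gains appreciable weight. The window must be long enough to cover this wait. Moreover, the method can barely react to what it sees while it waits. These two effects give the two conditions of Theorem 3.3.

## 3 GROWING-WINDOW METHOD

### 3.1 Blocks

Proposition 2.1 suggests letting the weight of each atom grow slowly and geometrically. Fix $\delta\in(0,1)$ and an integer $n\ge1$, and put

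$$G=\sum_{l=0}^{n-1}(1+\delta)^l.$$

A *block of size* $\Gamma\in(0,1]$ stores the current iterate as $z$, sets $z_0=z$ and $\eta=\Gamma/G$, and takes the $n$ steps

$$z_{i+1}=z_i+\eta(s_i-z)+\delta(z_i-z),\qquad 0\le i<n.\tag{3}$$

Within a block, $s_i$ denotes the atom at $z_i$. A block with $n=1$ is a vanilla step.

**Proposition 3.1 (Feasibility).** *Every step of a block is a step of (WinFW) with window at most $n$.*

The proof is in Appendix B.1.

Far from $x^*$, a block acts like one Frank-Wolfe step of size $\Gamma$. Within $O(\eta)$ of $x^*$, the last term of (3) is small, and the iterates remain within $O(\eta)$ of $x^*$. The ratio $G=\Gamma/\eta$ between progress and oscillation is exponential in $n$.

### 3.2 Global and local convergence

For $n\ge\delta^{-2}$, a *round* consists of the following blocks, all with parameters $(\delta,n)$:

1. $4n$ blocks of size $\delta$;
2. $n$ blocks of sizes $\delta(1-\delta)^t$, for $t=0,\dots,n-1$;
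3. one block of size 1.

A round takes at most $6n^2$ steps. It is followed by a *tail* of vanilla steps of sizes $(1-\delta)^i/G$, for $i=0,1,\dots$. Set

$$R=16\kappa^{5/2},\qquad \delta_\kappa=\frac1{100\kappa^5},\qquad V(x)=\sqrt{2\big(f(x)-f^*-\nabla f(x^*)^T(x-x^*)\big)}.$$

On $\mathcal P_\kappa$ we have $\|x-x^*\|\le V(x)\le\sqrt\kappa\,\|x-x^*\|$.

**Proposition 3.2 (One round).** *Consider a problem in $\mathcal P_\kappa$, and let $\delta\le\delta_\kappa$ and $n\ge\delta^{-2}$.*

*(a) From any starting point, the iterate after the round and $i\ge0$ tail steps lies in $F$ and has $V\le R(1-\delta)^i/G$.*

*(b) If the round starts in $F$ with $V\le R\delta/G$, then all its iterates lie in $F$ and have $V\le R/G$.*

The proof is in Appendix B.1.

If $\kappa$ is known, part (a) already gives linear convergence on $\mathcal P_\kappa$ with a bounded window. That method has summable step sizes, so it fails to converge on some other problems (Lemma B.3). To handle every $\kappa$, we repeat rounds with $\delta\to0$. Part (a) captures each problem eventually, and part (b) ensures that later rounds do not throw the iterate far from the solution.

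### 3.3 The attainable rates

**Theorem 3.3 (Window length and rate).** *Let $W_k$ be nondecreasing, with $1\le W_k\le k+1$. Suppose that, for all large $k$, $\phi(k)$ is nondecreasing, $\phi(k)/\sqrt k$ is nonincreasing, and $\phi(k)\ge(1+\alpha)\log k$ for some fixed $\alpha>0$. Then some method with windows $W_k$ attains the rate $e^{-\phi(k)}$ if and only if*

$$\limsup_{k\to\infty}\frac{W_k}{\phi(k)}=\infty\qquad\text{and}\qquad\phi(k)=o(\sqrt k).$$

The proof is in Appendices B.2 and B.3.

In particular, for each $\alpha>0$, the rate $k^{-1-\alpha}$ is attainable exactly when $W_k\ne O(\log k)$. The table gives further examples, valid for all $\alpha,a>0$.

| Order of $W_k$ | Attainable | Not attainable |
|---|---|---|
| $\log k\,\log\log k$ | $k^{-1-\alpha}$ | $k^{-a\log\log k}$ |
| $k^p$, with $0<p\le1/2$ | $e^{-k^p/\log k}$ | $e^{-ak^p}$ |
| $k$ | $e^{-\sqrt k/\log k}$ | $e^{-a\sqrt k}$ |

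The last entry comes from the following result.

**Theorem 3.4 (Unlimited windows).** *For every method and every $a>0$, the following hold.*

*(a) The method does not attain the rate $e^{-a\sqrt k}$.*

*(b) If $\mathcal E_k(1)=O(e^{-ak})$, then there are $\kappa$ and $C$ such that $E_k(\kappa)\ge k^{-C}$ for all large $k$.*

*(c) There is a single problem, in some $\mathcal P_\kappa$, on which the worst-case error over starting points and LMO ties is not $O(e^{-a\sqrt{k\log k}})$.*

The proof is in Appendix B.3. Parts (a) and (b) use problems whose dimension grows with $k$. Part (c) shows that allowing constants to depend on the whole problem gains at most a factor $\sqrt{\log k}$ in the exponent.

## 4 SLIDING-WINDOW METHOD

### 4.1 The sliding-window family

We now keep the usual step size and use the same weights at every step. Fix $c>0$. A *sliding-window method of length $W$* is a method with all $W_k\le W$ such that, after a finite start-up phase,

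$$\gamma_k=\frac c{c+k},\qquad \bar s_k=\sum_{j=0}^{W-1}w_j\,s_{k-j}$$

for a fixed probability vector $w$. Its *error constant* on $\mathcal P_\kappa$ is $\limsup_k E_k(\kappa)/\gamma_k$.

Our weights are proportional to the first $W$ Taylor coefficients of

$$\exp\Big(\frac{\lambda\sigma\zeta}{1-\sigma\zeta}\Big),\qquad\sigma=1-\frac1{\sqrt W},\tag{4}$$

where $\lambda>0$ is small in terms of $\kappa$. The newest atom then receives weight only $e^{-\Theta(\sqrt W)}$.

### 4.2 The optimal error constant

**Proposition 4.1.** *For every $\kappa\ge1$ there is $a_\kappa>0$ such that, for all sufficiently large $W$, some sliding-window method of length $W$ has error constant at most $e^{-a_\kappa\sqrt W}$ on $\mathcal P_\kappa$. Its weights and start-up phase depend on $\kappa$.*

The proof is in Appendix C.1. The pentagon shows that no other weights or start-up phase can improve the order of this exponent.

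**Proposition 4.2.** *There is an absolute constant $C$ such that every sliding-window method of length $W$ has error constant at least $e^{-C\sqrt W}$ on $\mathcal P_5$.*

The proof is in Appendix C.2. Since the classes $\mathcal P_\kappa$ increase with $\kappa$, the two bounds combine.

**Corollary 4.3.** *For fixed $c>0$ and $\kappa\ge5$, the infimum of the error constant on $\mathcal P_\kappa$ over sliding-window methods of length $W$ is $e^{-\Theta(\sqrt W)}$ as $W\to\infty$.*

## 5 CONCLUSION

For strongly convex problems on polytopes with strict complementarity, predetermined averaging can go far beyond $k^{-3/2}$. The threshold for a better exponent is a logarithmic window, and the limit for unlimited windows is root-exponential. Both limits come from the delay in Proposition 2.1.

**Scope.** Our constructions establish what is attainable. Their start-up times are large, and we make no claim about practical performance or about problems without strict complementarity. The lower bounds use worst-case tie-breaking on the pentagon, and they concern the iterates at which the LMO is called. We have not decided whether one method can achieve $e^{-a_\kappa\sqrt k}$ for every $\kappa$ when $a_\kappa$ is allowed to tend to zero.

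## A PRELIMINARY LEMMAS

### A.1 One perturbed step

Fix a problem in $\mathcal P_\kappa$. Let $\Delta(x)$ be the distance from $x$ to the affine hull of $F$. For $x\in\mathcal D$, it vanishes exactly when $x\in F$. Put

$$\rho=\frac1{2\kappa^2},\qquad b=\frac1{4\kappa^{3/2}}.$$

For a point $x$, we write $y=x-x^*$ and $g=\nabla f(x)-\nabla f(x^*)$.

**Lemma A.1 (Identification).** *If $x\in\mathcal D$ and $\|x-x^*\|\le\rho$, then every atom at $x$ lies in $F$.*

*Proof.* A vertex $v\notin F$ satisfies $\nabla f(x)^T(v-x^*)\ge1/\kappa-\kappa\rho>0$, so it is not a minimizer. Every minimizer is a convex combination of minimizing vertices. ∎

**Lemma A.2 (Perturbed step).** *Let $\eta>0$, and let $x\in\mathcal D$ have $\Delta(x)\le\eta$. Suppose that $s\in F$ satisfies $\nabla f(x)^T(s-u)\le\kappa\eta$ for all $u\in F$. If*

$$x^+=x+\eta(s-x^*)+\nu\in\mathcal D,\qquad\|\nu\|\le\rho\eta,$$

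*then $V(x^+)\le\max\{V(x),R\eta\}-b\eta$.*

*Proof.* Let $\Pi$ be the orthogonal projection onto the linear space parallel to $F$. Strong convexity and smoothness give

$$\|y\|^2\le g^Ty\le\|\Pi g\|\,\|y\|+\kappa\|y\|\,\Delta(x),$$

so $\|\Pi g\|\ge\|y\|-\kappa\eta$.

Take $u=x^*-\Pi g/(\kappa\|\Pi g\|)\in F$, or $u=x^*$ if $\Pi g=0$. Since $\nabla f(x^*)^T(s-u)=0$, the hypothesis on $s$ gives

$$g^T(s-x^*)\le-\frac{\|\Pi g\|}\kappa+\kappa\eta\le-\frac{\|y\|}\kappa+2\kappa\eta.$$

Also $g^T\nu\le\eta\|y\|/(2\kappa)$ and $\|x^+-x\|\le2\eta$. The function $V^2/2$ is $\kappa$-smooth, with gradient $g$ at $x$. Hence

$$V(x^+)^2\le V(x)^2-\frac{\eta\|y\|}\kappa+8\kappa\eta^2\le V(x)^2-4b\eta V(x)+2bR\eta^2.$$

Let $U=\max\{V(x),R\eta\}$. Since $U\ge4b\eta$, replacing $V(x)$ by $U$ does not decrease the right side. Thus $V(x^+)^2\le U^2-2b\eta U\le(U-b\eta)^2$. ∎

### A.2 Other error measures

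Optimality of $x^*$ gives, for every $s\in\mathcal D$,

$$\nabla f(x)^T(x-s)\le\nabla f(x)^Ty+g^T(x^*-s)\le2\kappa\|y\|.$$

For $x\in F$ we also have $f(x)-f^*=V(x)^2/2$. Our upper bounds control $V$ and eventually keep the iterates in $F$, so they transfer to the gap and to $\sqrt{f-f^*}$.

Conversely, $f(x)-f^*\ge\|y\|^2/2$. If $x^*$ is interior and $x\ne x^*$, taking $s=x^*-g/(\kappa\|g\|)$ shows that the gap is at least $\|g\|/\kappa\ge\|y\|/\kappa$. All problems in our lower bounds have interior solutions, so those bounds transfer too.

## B GROWING-WINDOW PROOFS

### B.1 Blocks and rounds

*Proof of Proposition 3.1.* Induction on (3) gives

$$z_i=(1-\Gamma_i)z+\eta\sum_{l<i}(1+\delta)^{i-1-l}s_l,\qquad\Gamma_i=\eta\sum_{l<i}(1+\delta)^l,\tag{5}$$

where $0=\Gamma_0<\dots<\Gamma_n=\Gamma\le1$. For $i<n$, define $\gamma\in(0,1]$ by $1-\gamma=(1-\Gamma_{i+1})/(1-\Gamma_i)$.

In $z_{i+1}-(1-\gamma)z_i$, the coefficient of $z$ vanishes. The coefficients of $s_0,\dots,s_i$ are nonnegative, because each atom's coefficient in (5) increases with $i$. They sum to $\gamma$ and do not depend on the problem. ∎

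For the rest of this subsection, fix a problem in $\mathcal P_\kappa$ and let $\delta\le\delta_\kappa$. Direct substitution gives

$$3R\delta\le\rho,\qquad R\delta\le b,\qquad\sqrt{5\kappa\delta}+\delta\le\rho.\tag{6}$$

**Lemma B.1 (A block as one large step).** *Every block satisfies*

$$f(z_n)-f^*\le(1-\Gamma)(f(z)-f^*)+\tfrac32\kappa\Gamma^2.$$

*If $\|z-x^*\|+\Gamma\le\rho$, then $\Delta(z_n)=(1-\Gamma)\Delta(z)$. If in addition $\Delta(z)\le\Gamma$, then $V(z_n)\le\max\{V(z),R\Gamma\}-b\Gamma$.*

*Proof.* By (5), $\|z_i-z\|\le\Gamma$, and $z_n=z+\Gamma(s-z)$ for a convex combination $s$ of the block's atoms. For $u\in\mathcal D$,

$$\nabla f(z)^T(s_i-u)\le(\nabla f(z)-\nabla f(z_i))^T(s_i-u)\le\kappa\Gamma.$$

The same bound holds with $s$ in place of $s_i$. Taking $u=x^*$ and using convexity and smoothness proves the first claim.

If $\|z-x^*\|+\Gamma\le\rho$, then $s\in F$ by Lemma A.1, which proves the second. For the third, apply Lemma A.2 with step $\Gamma$ and $\nu=-\Gamma(z-x^*)$. ∎

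**Lemma B.2 (A block as many small steps).** *Suppose that $\eta\le\delta$, $V(z)\le R\eta$ and $\Delta(z)\le\eta$. Then, for $1\le i\le n$,*

$$V(z_i)\le(1-\delta)R\eta,\qquad\Delta(z_i)=(1-\Gamma_i)\Delta(z).$$

*Proof.* Suppose that $V(z_l)\le R\eta$ for all $l\le i$, where $i<n$. Since $R\eta\le\rho$, the atoms $s_0,\dots,s_i$ lie in $F$. Then (5) gives the formula for $\Delta$ up to index $i+1$.

Write (3) as $z_{i+1}=z_i+\eta(s_i-x^*)+\nu$, where

$$\nu=-\eta(z-x^*)+\delta(z_i-z),\qquad\|\nu\|\le R\eta^2+2\delta R\eta\le\rho\eta.$$

Lemma A.2 and (6) give $V(z_{i+1})\le(R-b)\eta\le(1-\delta)R\eta$, which completes the induction. ∎

*Proof of Proposition 3.2.* We have $1/\delta\le n\le G\le e^{\delta n}/\delta$. Thus every block has $\eta\le\delta$, and

$$(1-\delta)^n\le e^{-1/\delta}\le\delta,\qquad\delta(1-\delta)^n\le1/G.$$

(a) Initially $f-f^*\le\kappa$. By Lemma B.1, after each of the blocks $n,\dots,4n$ we have $f-f^*\le\frac52\kappa\delta$. The distance to $x^*$ is then at most $\sqrt{5\kappa\delta}\le\rho-\delta$. So each of the blocks $n+1,\dots,4n$ multiplies $\Delta$ by $1-\delta$. After block $3n$,

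$$\Delta\le(1-\delta)^{2n}\le\delta(1-\delta)^n.$$

Each of the next $n$ blocks either lowers $V$ by at least $b\delta$ or ends with $V\le R\delta$, and the latter bound persists once it holds. Since $V\le\sqrt\kappa\le b/\delta\le nb\delta$, stage 1 ends with $V\le R\delta$.

Suppose a block of stage 2 starts with $V\le R\Gamma$ and $\Delta\le\delta(1-\delta)^n$. All hypotheses of Lemma B.1 hold, because $(R+1)\Gamma\le\rho$. The block ends with $V\le R(1-\delta)\Gamma$ and does not increase $\Delta$. By induction, stage 2 ends with $V\le R/G$ and $\Delta\le1/G$.

Lemma B.2 now applies to the last block, which has $\eta=1/G$ and $\Gamma_n=1$. It ends with $\Delta=0$ and $V\le R/G$. Each tail step is a block of length one, so repeated use of Lemma B.2 proves (a).

(b) The first block has $\eta=\delta/G$. The value of $\eta$ in each later block is at least $1-\delta$ times the previous value, and is at most $1/G$. Lemma B.2 therefore applies to each block in turn. ∎

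### B.2 Positive convergence result

*Proof of sufficiency in Theorem 3.3.* For $j\ge1$, round $j$ starts at a time $k_j$ and has parameters

$$\delta_j=2^{-j},\qquad n_j=\lceil4\phi(k_j)/\delta_j\rceil+1.$$

Since $e^{\delta/2}\le1+\delta\le e^\delta$, its value of $G$ satisfies

$$e^{2\phi(k_j)}\le G_j\le e^{4\phi(k_j)+1}/\delta_j.$$

Choose the times successively, within the range where the hypotheses on $\phi$ hold, so that

$$\delta_j^{-2}\le n_j\le W_{k_j},\qquad 6n_j^2\le k_j,$$

and, for $j\ge2$,

$$k_j\ge2k_{j-1},\qquad e^{-\delta_{j-1}(k_j-2k_{j-1})}\le\delta_j/G_j.\tag{7}$$

The condition $n_j\le W_{k_j}$ holds for arbitrarily large $k_j$, because $\limsup W_k/\phi(k)=\infty$. The others hold for all large $k_j$, because $\phi\to\infty$ and $\phi=o(\sqrt k)$.

Take any vanilla steps before $k_1$. Round $j$ ends by time $2k_j$, and we run its tail until $k_{j+1}$. By Proposition 3.1 and the monotonicity of $W_k$, this is a method with windows $W_k$, with unused weights set to zero. It does not depend on $\kappa$.

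Fix $\kappa$, and choose $j_0$ with $\delta_{j_0}\le\delta_\kappa$. For $j\ge j_0$ and $2k_j\le k\le k_{j+1}$, Proposition 3.2(a) gives $x_k\in F$ and

$$V(x_k)\le\frac R{G_j}e^{-\delta_j(k-2k_j)}\le Re^{-k\phi(k_j)/k_j}\le Re^{-\phi(k)}.$$

The second inequality uses $\delta_j\ge\phi(k_j)/k_j$, which follows from $n_j\le k_j$. The third holds because $\phi(k)/k$ is nonincreasing.

By the first inequality and (7), each round $j>j_0$ starts in $F$ with $V\le R\delta_j/G_j$. For $k_j\le k\le2k_j$, the two parts of Proposition 3.2 then give $x_k\in F$ and

$$V(x_k)\le R/G_j\le Re^{-2\phi(k_j)}\le Re^{-\phi(k)}.$$

Hence $E_k(\kappa)\le Re^{-\phi(k)}$ for all $k\ge2k_{j_0}$. ∎

### B.3 Negative convergence results

**Lemma B.3.** *If $E_k(\kappa)\to0$ for every $\kappa$, then $\sum_k\gamma_k=\infty$.*

*Proof.* Otherwise choose $K\ge1$ with $\sum_{k\ge K}\gamma_k\le1/8$. Minimize $\frac12\|x-x^*\|^2$ over the unit $\ell_1$ ball of $\mathbb R^{2K}$, with $x^*=\mathbf 1/(4K)$. Start at $0$, and let the LMO return vertices.

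Then $x_K$ vanishes on some set of $K$ coordinates. On that set, every later iterate has $\ell_1$ norm at most $1/8$, whereas $x^*$ has $\ell_1$ norm $1/4$. So $x_k\not\to x^*$. ∎

*Proof of necessity in Theorem 3.3.* Suppose that the rate is attained and that $W_k\le M\phi(k)$ for all large $k$. Choose $\theta\in(0,1]$ with $(1-\theta M)(1+\alpha)>1$. Proposition 2.1 and (2) give

$$\gamma_k\le S_{k+1,W_k}=O\big(e^{-(1-\theta M)\phi(k)}\big)=O\big(k^{-(1-\theta M)(1+\alpha)}\big).$$

This is summable, contradicting Lemma B.3.

If $\phi$ is not $o(\sqrt k)$, monotonicity gives $\phi(k)\ge a\sqrt k$ for some $a>0$ and all large $k$. This is excluded by Theorem 3.4(a), which we prove below. ∎

For increasing positive integers $k_j$, write

$$n_j=k_{j+1}-k_j,\qquad\omega_j=\max_{k_j\le k<k_{j+1}}S_{k,\,k-k_j}.$$

When $\omega_j$ is small, the iterates with indices in $[k_j,k_{j+1})$ are nearly determined by the atoms before $k_j$. The next lemma moves the solution away from all of them at once.

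**Lemma B.4 (Hiding the solution).** *There is an absolute constant $\tau\in(0,1/6]$ with the following property. Let $K=k_J<k_{J+1}<\cdots$ be a finite or infinite sequence, and let $d\ge K$. Suppose that positive numbers $r_j$ satisfy*

$$r_J\le\frac1{2K},\qquad2\omega_j\le r_{j+1}\le\tau r_j\,n_j^{-1/d}.$$

*Then there is a $d$-dimensional problem in $\mathcal P_{12K}$, with interior solution, and a run on it such that $\|x_k-x^*\|\ge r_j/6$ for every $j$ and all $k<k_j$.*

*Proof.* Fix a smooth function $\chi$ equal to 1 on $(-\infty,1/4]$ and to 0 on $[1,\infty)$. Set $\psi_v(y)=(v^Ty)\chi(\|y\|^2)$. Differentiating twice gives, in every dimension,

$$\|\nabla^2\psi_v\|\le\big(6\|\chi'\|_\infty+4\|\chi''\|_\infty\big)\|v\|.$$

Choose $\tau\le1/6$ so that the right side is at most $1/2$ whenever $\|v\|\le2\tau$.

Let $\mathcal D$ be the product of the unit $\ell_1$ ball in $\mathbb R^K$ with a polytope in $\mathbb R^{d-K}$ that lies between the centered Euclidean balls of radii $1/2$ and 1. Points of $\mathcal D$ have norm at most $\sqrt2$. Start at $x_0=0$, and let the LMO return a vertex by a fixed rule depending only on the gradient. Write $\mathbb B(\xi,r)$ for a closed ball.

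We construct smooth functions $f_j$ and points $\xi_j$ such that:

1. $\frac12I\preceq\nabla^2f_j\preceq\frac32I$ everywhere;
2. $\nabla f_j(x)=x-\xi_j$ on $\mathbb B(\xi_j,r_j)$;
3. the run on $f_j$ has $\|x_k-\xi_j\|\ge r_j$ for all $k<k_j$.

*Base case.* Take $\xi_J=(\mathbf 1/(2K),0)$ and $f_J=\frac12\|x-\xi_J\|^2$. For $k<K$, one of the first $K$ coordinates of $x_k$ vanishes, which gives property 3.

*Inductive step.* Using the atoms of the run on $f_j$, define

$$\hat x_k=\sum_{i<k_j}A_{k,i}s_i,\qquad k_j\le k<k_{j+1}.$$

The $n_j$ open balls of radius $2r_{j+1}$ around these points have total volume at most that of $\mathbb B(\xi_j,2\tau r_j)$. They cannot cover it, since an open set containing a closed ball has strictly larger volume. Choose an uncovered point $\xi_{j+1}$ of this ball, and put

$$f_{j+1}(x)=f_j(x)-r_j^2\,\psi_v\Big(\frac{x-\xi_j}{r_j}\Big),\qquad v=\frac{\xi_{j+1}-\xi_j}{r_j}.$$

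The gradient changes only in the interior of $\mathbb B(\xi_j,r_j)$, where $\nabla^2f_j=I$. This gives property 1. On $\mathbb B(\xi_j,r_j/2)$, the new gradient is $x-\xi_{j+1}$. That ball contains $\mathbb B(\xi_{j+1},r_{j+1})$ because $3\tau\le1/2$, which gives property 2.

By property 3 for $f_j$, the gradients at $x_0,\dots,x_{k_j-1}$ are unchanged, and hence so are their atoms. These iterates are at distance at least $(1-2\tau)r_j\ge r_{j+1}$ from $\xi_{j+1}$. For $k_j\le k<k_{j+1}$, the new run satisfies

$$\|x_k-\hat x_k\|\le\sqrt2\,\omega_j\le r_{j+1},\qquad\|\hat x_k-\xi_{j+1}\|\ge2r_{j+1}.$$

This proves property 3 for $f_{j+1}$.

*The final problem.* For a finite sequence, let $f$ and $x^*$ be the last function and center. For an infinite sequence, take their limits. These exist because the changes in centers, values and gradients are uniformly $O(r_j)$, and $r_j$ decreases geometrically. In both cases $f$ is $\frac12$-strongly convex and $\frac32$-smooth, $\nabla f(x^*)=0$, and $\|x^*-\xi_j\|\le r_j/2$ for every $j$.

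Outside the interior of $\mathbb B(\xi_j,r_j)$ we have $\nabla f=\nabla f_j$. So the runs on $f$ and $f_j$ agree before time $k_j$, and $\|x_k-x^*\|\ge r_j/2$ for $k<k_j$.

Finally, $\mathcal D$ contains $\mathbb B(\xi_J,1/(2K))$, and hence $\mathbb B(x^*,1/(4K))$. The rescaled problem with objective $\frac29f(3x)$ on $\mathcal D/3$ lies in $\mathcal P_{12K}$, and its distances are divided by 3. ∎

**Corollary B.5.** *Let $\tau_0=\tau/2$. Suppose that an eventually increasing sequence $k_j$ has $k_j\tau_0^j\to0$ and $\omega_j=o(\tau_0^j)$. Then there is $\kappa$ such that $E_k(\kappa)\ge\tau_0^j/6$ for all large $j$ and all $k<k_j$.*

*Proof.* Set $r_j=\tau_0^j$. Fix $J$ large enough that $r_J\le1/(2k_J)$, and that $k_j<k_{j+1}$ and $2\omega_j\le r_{j+1}$ for all $j\ge J$. Apply Lemma B.4 to each finite sequence $k_J,\dots,k_j$, in a dimension $d\ge\max\{k_J,\log_2k_j\}$. Then every $n_i^{-1/d}\ge1/2$, as required. The class $\mathcal P_{12k_J}$ does not depend on $j$. ∎

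*Proof of Theorem 3.4.* In each part, Proposition 2.1 gives

$$\omega_j\le\theta^{-1}e^{\theta n_j}\sup_{k\ge k_j}\mathcal E_k(\theta).$$

(a) Suppose the rate is attained. Choose an integer $M$ with $e^{-aM/2}<\tau_0$, and take

$$k_j=(Mj)^2,\qquad\theta=\min\{1,a/(6M)\}.$$

Then $n_j\le3M^2j$, so (2) gives $\omega_j=O(e^{-aMj/2})=o(\tau_0^j)$. Corollary B.5 yields $E_{k_j}(\kappa)\ge\tau_0^{j+1}/6$ for some $\kappa$ and all large $j$. This contradicts $E_{k_j}(\kappa)=O(e^{-aMj})=O(\tau_0^{2j})$.

(b) Take $\theta=1$, $\beta=\min\{a/2,1\}$ and $k_j=\lceil(1+\beta)^j\rceil$. Then $n_j\le\beta k_j+1$, so $\omega_j=O(e^{-ak_j/2})=o(\tau_0^j)$. Also $k_j\tau_0^j\to0$, so Corollary B.5 applies. For $k_{j-1}\le k<k_j$ we have $j=O(\log k)$, which gives the claim.

(c) We may assume $\mathcal E_k(1)=O(e^{-a\sqrt{k\log k}})$, since otherwise the rescaled pentagon is the required problem. Take $\theta=1$ and

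$$k_j=\Big\lceil\frac{a^2}8j^2\log j\Big\rceil,\qquad r_j=\exp\Big(-\frac{a^2}8j\log j\Big).$$

Then $n_j\sim\frac{a^2}4j\log j$ and $a\sqrt{k_j\log k_j}\sim\frac{a^2}2j\log j$. Hence

$$\omega_j\le\exp\Big(-\Big(\frac{a^2}4-o(1)\Big)j\log j\Big),$$

so $2\omega_j\le r_{j+1}$ for large $j$. For large $j$ we also have $n_j\le j^2$, and therefore, for every $d\ge32/a^2$,

$$\frac{r_{j+1}}{r_j}\le j^{-a^2/8}\le\tau j^{-a^2/16}\le\tau n_j^{-1/d}.$$

Lemma B.4 applies to the infinite sequence, with $J$ large and $d=k_J$. On the resulting problem, $\|x_{k_j}-x^*\|\ge r_{j+1}/6$. This is not $O(e^{-a\sqrt{k_j\log k_j}})$. ∎

## C SLIDING-WINDOW PROOFS

### C.1 Positive convergence result

For a power series, $\|\cdot\|_1$ denotes the sum of the absolute values of its coefficients. This norm is submultiplicative.

**Lemma C.1 (The weights).** *For every $\varepsilon>0$ there is $\lambda>0$ with the following property. For all large $W$, the polynomial $P$ formed by the terms of (4) of degree less than $W$ has nonnegative coefficients, $P(0)=1$, and*

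$$P(1)\ge e^{\lambda(\sqrt W-1)}-1,\qquad\|1/P\|_1<\infty,\qquad\|(1-\zeta)(1/P-1)\|_1\le\varepsilon.$$

*Proof.* For $0<\lambda\le1/8$, put

$$H(\zeta)=\exp\Big(-\frac{\lambda\zeta}{1-\zeta}\Big),\qquad\Phi(\zeta)=(1-\zeta)(H(\zeta)-1)=\sum_{l\ge1}\Phi_l\zeta^l.$$

We first show that $\|\Phi\|_1=O(\sqrt\lambda)$. We have $\Phi'=1-H-\lambda H/(1-\zeta)$. On the circle $\zeta=re^{it}$, with $1/2\le r<1$ and $|t|\le\pi$,

$$|H|^2=e^\lambda\exp\Big(-\frac{\lambda(1-r^2)}{|1-\zeta|^2}\Big).$$

Since $H(0)=1$, the mean of $|H-1|^2$ on this circle is at most $e^\lambda-1$. Using $e^{-x}\le1/(1+x)$ and $|1-\zeta|^2\ge2t^2/\pi^2$, we also get

$$\frac{\lambda^2|H|^2}{|1-\zeta|^2}\le\frac{e^\lambda\lambda^2}{2t^2/\pi^2+\lambda(1-r)}.$$

Integrating shows that the mean of $|\Phi'|^2$ is $O(\lambda(1-r)^{-1/2})$, with an absolute constant.

For an integer $M\ge1$, take $r=1-1/(2M)$. Then $r^{2l-2}\ge1/16$ for $l<2M$. Parseval's identity and then Cauchy-Schwarz give

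$$\sum_{M\le l<2M}l^2\Phi_l^2=O(\lambda M^{1/2}),\qquad\sum_{M\le l<2M}|\Phi_l|=O(\sqrt\lambda\,M^{-1/4}).$$

Summing over $M=1,2,4,\dots$ proves the claim. Fix $\lambda$ so that $\|\Phi\|_1\le\varepsilon/4$.

Let $N=\sqrt W$ and $Q(\zeta)=H(\sigma\zeta)$, so that $Q-1=\Phi(\sigma\zeta)/(1-\sigma\zeta)$. Since $\|1/(1-\sigma\zeta)\|_1=N$ and $\|(1-\zeta)/(1-\sigma\zeta)\|_1=2$,

$$\|Q\|_1\le1+\varepsilon N,\qquad\|(1-\zeta)(Q-1)\|_1\le\varepsilon/2.$$

The series (4) equals $1/Q$. It has nonnegative coefficients, and its value at 1 is $e^{\lambda(N-1)}$. Write it as $P+T$. At $\zeta_0=1+1/(2N)$ we have $\sigma\zeta_0\le1-1/(2N)$, so

$$\|T\|_1\le\frac{\zeta_0^{-W}}{Q(\zeta_0)}\le e^{-N/3+2\lambda N}\le e^{-N/12}.$$

This proves the bound on $P(1)$.

Finally, $1/P=Q/(1-QT)$. For large $W$ we have $\|QT\|_1\le1/2$, and the geometric series gives $\|1/P-Q\|_1\le2\|Q\|_1^2\|T\|_1$. This tends to zero as $W\to\infty$, which proves the remaining two claims. ∎

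*Proof of Proposition 4.1.* Take $P=\sum_jp_j\zeta^j$ from Lemma C.1 with $\varepsilon=\rho/(4R)$. Write $1/P=\sum_jq_j\zeta^j$, so that $q_0=1$. Put

$$\eta_k=\frac c{(c+k)P(1)}.$$

Start with one round, with $\delta=\delta_\kappa$ and $n=\lceil\delta^{-2}\rceil$. This fits in the window once $W\ge n$. Run its tail until a time $K$. For $k\ge K$, use

$$x_{k+1}=x_k+\eta_k\sum_{j=0}^{k-K}p_j(s_{k-j}-x_k),\tag{8}$$

where $p_j=0$ for $j\ge W$. This is a step of (WinFW) with $\gamma_k=\eta_k\sum_{j\le k-K}p_j\le c/(c+k)$. For $k\ge K+W-1$, it has $\gamma_k=c/(c+k)$ and the fixed weights $w_j=p_j/P(1)$.

The tail converges geometrically by Proposition 3.2(a). We may therefore choose $K$, depending only on $\kappa$, $W$ and $c$, so that $x_K\in F$ and

$$V(x_K)\le R\eta_K\le\rho,\qquad K\ge R/b,\qquad\frac{R(c+1)\|1/P\|_1}K\le\frac\rho2.$$

We prove by induction that $x_k\in F$ and $V(x_k)\le R\eta_k$ for all $k\ge K$. Assume this up to time $k$. For $i\ge K$, define

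$$u_i=\frac{x_i-x^*}{\eta_i},\qquad v_i=\sum_{j=0}^{i-K}p_j(s_{i-j}-x^*).$$

Equation (8) says that $v_i=(\eta_{i+1}/\eta_i)u_{i+1}-(1-\gamma_i)u_i$. Since $\|u_i\|\le R$ for $K\le i\le k$,

$$\|v_i-(u_{i+1}-u_i)\|\le R(c+1)/K,\qquad K\le i<k.\tag{9}$$

Inverting the convolution gives $s_k-x^*=v_k+\sum_{j=1}^{k-K}q_jv_{k-j}$. Thus $x_{k+1}=x_k+\eta_k(s_k-x^*)+\nu$, where

$$\frac\nu{\eta_k}=-\sum_{j=1}^{k-K}q_jv_{k-j}-\gamma_ku_k.$$

By Lemma C.1, $|q_1|+\sum_{j\ge1}|q_{j+1}-q_j|\le\varepsilon$. In particular, $|q_j|\le\varepsilon$ for $j\ge1$. For $M=k-K\ge1$, summation by parts gives

$$\sum_{j=1}^Mq_j(u_{k-j+1}-u_{k-j})=q_1u_k+\sum_{j=1}^{M-1}(q_{j+1}-q_j)u_{k-j}-q_Mu_K,$$

which has norm at most $2R\varepsilon$. For $M=0$ the sum is empty. Together with (9), this yields

$$\frac{\|\nu\|}{\eta_k}\le2R\varepsilon+\frac{R(c+1)\|1/P\|_1}K\le\rho.$$

By Lemma A.1, the atoms $s_K,\dots,s_k$ lie in $F$, so $x_{k+1}\in F$. Lemma A.2 and $K\ge R/b$ give $V(x_{k+1})\le(R-b)\eta_k\le R\eta_{k+1}$. This completes the induction.

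The error constant is therefore at most $R/P(1)$, which is at most $e^{-\lambda\sqrt W/2}$ for large $W$. ∎

### C.2 Negative convergence result

We use Theorem 5.1 of Borwein, Erdélyi and Kós (1999). It states that there are absolute constants $c_1,c_2>0$ with the following property. If $\Psi$ is analytic in the open unit disc and $|\Psi(\zeta)|\le1/(1-|\zeta|)$, then, for every $\beta\in(0,1]$,

$$\sup_{1-\beta\le\zeta<1}|\Psi(\zeta)|\ge|\Psi(0)|^{c_1/\beta}e^{-c_2/\beta}.\tag{10}$$

*Proof of Proposition 4.2.* Assume that the error constant is finite, and let $\Lambda$ be any larger number. Choose $i$ after the start-up phase so that $E_k(5)\le\Lambda\gamma_k$ for all $k\ge i$.

Take a run on $\mathcal D_1$ kicked at time $i$. Let $h_l$ be the height of $s_{i+l}$, so that $h_0=1$ and $|h_l|\le1$. Put $h(\zeta)=\sum_lh_l\zeta^l$ and $w(\zeta)=\sum_jw_j\zeta^j$.

All earlier atoms have height 0. The coefficient of $\zeta^l$ in $w(\zeta)h(\zeta)$ is therefore the height of $\bar s_{i+l}$. By (2), for $k\ge i$,

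$$\|\bar s_k\|=\frac{\|x_{k+1}-(1-\gamma_k)x_k\|}{\gamma_k}\le6\Lambda.$$

Hence $(1-\zeta)|w(\zeta)h(\zeta)|\le6\Lambda$ for $0\le\zeta<1$.

Let $\Psi=(1-\zeta)h/2$ and $\beta=1/(2\sqrt W)$. The coefficients of $\Psi$ are bounded by 1 in absolute value, and $\Psi(0)=1/2$. Since $w$ is a probability vector, $w(\zeta)\ge(1-\beta)^W\ge e^{-\sqrt W}$ on $[1-\beta,1)$. So $|\Psi|\le3\Lambda e^{\sqrt W}$ on that interval, and (10) gives

$$\Lambda\ge\tfrac13\exp\big(-(1+2c_1\log2+2c_2)\sqrt W\big).$$

Letting $\Lambda$ decrease to the error constant proves the claim. ∎
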